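\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[left=2.7cm, right=2.7cm, top=2.5cm, bottom=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb{R}}
\def\B{\mathbf{B}}
\def\Q{\mathcal{Q}}
\def\eps{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title[Relaxation orders for ordered median problems]{The relaxation order needed to solve ordered median location problems by Semidefinite Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Blanco, El-Haj-Ben-Ali and Puerto solve continuous ordered median problems by encoding the sorting with a permutation matrix and applying Lasserre's hierarchy. We ask how the relaxation order needed for a fixed accuracy depends on the number $n$ of demand points and on the dimension $d$. For Euclidean distances and arbitrary weights, we prove that order $O(\log n)$ suffices in every dimension. This is optimal up to a factor $\log\log n$: there are instances of the median distance problem with value at least $1/2$ whose relaxations of order $c\log n/\log\log n$ have value tending to $0$. For points in general position, order $O(d)$ suffices however many points there are. The same holds for all data once products of pairs of constraints are added, and the linear dependence on $d$ is then optimal. For non-increasing nonnegative weights, the order depends on neither $n$ nor $d$.
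\end{abstract}

\maketitle

\section{Introduction}

The ordered median problem asks for a facility that minimizes a weighted sum of its sorted distances to $n$ demand points. The Weber, center, $k$-centrum, trimmed-mean and range problems arise from particular weights \cite{NP05}. Blanco, El-Haj-Ben-Ali and Puerto \cite{BEP} gave one method for the whole family, valid in any dimension $d$. They describe the sorting by $n^2$ assignment variables, obtain a polynomial optimization problem, and apply the semidefinite relaxations of Lasserre \cite{Las}. They later treated monotone weights by an exact conic program \cite{BPE14} and extended the approach to several facilities \cite{BPE16}.

The convergence theorem of \cite{BEP} concerns one instance at a time. The experiments in that paper, made with smaller formulations adapted to five weight vectors, suggest something stronger, since the relaxation of order $2$ remains accurate from $10$ to $500$ points. This raises the question studied here. \emph{Does a fixed relaxation order give a fixed accuracy on all instances? If not, how fast must the order grow with $n$ and $d$?}

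General results do not settle this. The effective forms of Putinar's theorem \cite{NS,BM} have recently been sharpened to an error $O((\log r)^4/r^2)$ at order $r$ \cite{Opt}. However, the constant and the order from which that bound applies depend on the constraints, and here there are more than $n^2$ of them. Moreover, reasoning about orders can be expensive for sums of squares: proving that an order on $n$ elements has a minimum takes degree about $\sqrt n$ \cite{Pot}. We know of no earlier uniform estimate, upper or lower, for the hierarchy of \cite{BEP}.

Our first goal is to bound the order from above. Scale the data to the unit ball and the weights to $\ell_1$-norm at most one. We prove that the error is at most $\eps$ at order
\begin{itemize}
\item $O(\eps^{-6}\log n)$, for all weights and in every dimension (Theorem \ref{th:log});
\item $O(\eps^{-3}d)$, for all weights and any number of points, if the points are in general position or if products of pairs of constraints are added (Theorem \ref{th:dim});
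\item $O(\eps^{-1/2})$, for non-increasing nonnegative weights (Proposition \ref{pr:convex}).
\end{itemize}
Our second goal is to show that the order cannot be bounded in general. Already for the median distance, order $c\min\{d,\log n/\log\log n\}$ is necessary, with or without the products (Theorem \ref{th:lower}). The median distance problem is a smallest $k$-enclosing ball problem, which has a polynomial-time approximation scheme in arbitrary dimension \cite{She}. The obstruction therefore lies in the hierarchy, and our results measure its strength and not the complexity of the location problem.

Several ideas are borrowed. Reweighting a moment functional by a square until it concentrates is due to Barak, Kothari and Steurer \cite{BKS}; see also \cite{JWX} for an argmax principle on the sphere. The bound $O(d)$ adapts the description by Varchenko and Gelfand \cite{VG} of the functions on the cells of a hyperplane arrangement, through a flat extension argument in the style of \cite{CF}. The lower bound relies on the inability of the hierarchy to refute a fractional knapsack equation, discovered by Grigoriev \cite{Gri} (see also \cite{KLM}). We need a version in which almost all the mass sits at one prescribed point, and we must extend it to permutation matrices.

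The paper has six sections. Section \ref{s:pre} defines the hierarchy and collects elementary certificates. Sections \ref{s:log} and \ref{s:dim} prove the bounds that are independent of $d$ and of $n$, respectively. Section \ref{s:lower} proves the lower bound, and Section \ref{s:con} states what remains open.

\section{Preliminaries}\label{s:pre}

Throughout, $C$, $c$ and the constants in $O(\cdot)$ are positive and absolute. Let $\B$ be the closed Euclidean unit ball of $\R^d$. An \emph{instance} consists of points $a_1,\ldots,a_n\in\B$, with $n\ge2$ and repetitions allowed, and weights $\lambda\in\R^n$ with $\sum_k|\lambda_k|\le1$. Put $f_i(x)=\|x-a_i\|$ and let $f_{(1)}(x)\ge\cdots\ge f_{(n)}(x)$ be these numbers sorted. The problem is
$$
\rho:=\min_{x\in\B}\ \sum_{k=1}^n\lambda_kf_{(k)}(x).
$$
Take variables $x\in\R^d$, $u\in\R^n$ and $w\in\R^{n\times n}$, and define the polynomials $z_j:=\sum_iw_{ij}u_i$ and $F:=\sum_k\lambda_kz_k$. Then $\rho$ is the minimum of $F$ subject to
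\begin{gather}
\sum_{j}w_{ij}=1,\qquad \sum_{i}w_{ij}=1,\qquad w_{ij}^2=w_{ij},\qquad u_i^2=\|x-a_i\|^2,\label{eq:eq}\\
1-\|x\|^2\ge0,\qquad u_i\ge0,\qquad z_j-z_{j+1}\ge0\quad(j<n).\label{eq:ineq}
\end{gather}
This is the general formulation of \cite[Section 4]{BEP} for the Euclidean norm, with the constraints $u_i\ge0$ made explicit. We have eliminated the variables that stand there for squared coordinate differences, which changes orders only by a constant factor.

Let $\Q_D$ be the cone of sums $\sum_g\sigma_gg$, where each $\sigma_g$ is a sum of squares (s.o.s.) and $\deg(\sigma_gg)\le D$. Here $g$ runs over $1$, the polynomials in \eqref{eq:ineq}, and both signs of the polynomials defining \eqref{eq:eq}. The cone $\Q_D^+$ also allows $g$ to be a product of two polynomials in \eqref{eq:ineq}. A linear functional $L$ on the polynomials of degree at most $2r$ \emph{has order $r$} if it is nonnegative on $\Q_{2r}$. It is \emph{feasible} if moreover $L(1)=1$. The semidefinite relaxation of order $r$ has value
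$$
\rho_r:=\inf\{L(F): L\text{ is feasible of order }r\}.
$$
We define $\rho_r^+$ in the same way from $\Q_{2r}^+$, so that $\rho_r\le\rho_r^+\le\rho$.

We write $p\succeq q$ \emph{in degree $D$} if $p-q\in\Q_D$, and $p\equiv q$ if $p\succeq q$ and $q\succeq p$. We call $E$ \emph{idempotent} if $E\equiv E^2$. The following standard rules keep the degree within a constant factor of the degrees of the polynomials and certificates involved.
\begin{enumerate}
\item[(R1)] A relation $p\equiv0$ may be multiplied by any polynomial $q$, since $4q=(q+1)^2-(q-1)^2$. A relation $p\succeq0$ may be multiplied by any $q$ that is equivalent to an s.o.s., in particular by an idempotent.
\item[(R2)] If $P$ is odd and $p\succeq q$, then $p^P\succeq q^P$. Also $(p+q)^{2l}\preceq2^{2l-1}(p^{2l}+q^{2l})$. Both hold because nonnegative binary forms are s.o.s.
\item[(R3)] If $0\preceq p\preceq2$ and the univariate polynomial $\varphi$ is nonnegative on $[0,2]$, then $\varphi(p)\succeq0$. This follows from the Markov--Luk\'acs theorem and $2p(2-p)=p^2(2-p)+(2-p)^2p$.
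\item[(R4)] If $G\succeq0$ and $\sigma$ is s.o.s., the numbers $L(\sigma G^l)$ are nonnegative and log-convex in $l$, by the Cauchy--Schwarz inequality. In particular $L(G)^l\le L(G^l)$ for feasible $L$.
\end{enumerate}

\begin{lemma}\label{le:basic}
\textup{(a)} The following hold in degree $O(1)$. Any sum of distinct entries from one row, or from one column, of $w$ is idempotent. Moreover $w_{ij}z_j\equiv w_{ij}u_i$, $\ 0\preceq u_i\preceq2$ and $0\preceq z_j\preceq2$.

\textup{(b)} For a unit vector $e$ and $0<\eps\le1$, we have $u_i\succeq\ip{e}{x-a_i}-\eps$ in degree $O(\eps^{-1/2})$.
\end{lemma}

\begin{proof}
(a) Each product $w_{ij}w_{ij'}$ is idempotent, hence $\succeq0$. The sum of these products over $j'\ne j$ is equivalent to $w_{ij}(1-w_{ij})\equiv0$, so each of them is $\equiv0$. Columns are treated in the same way, and the first two claims follow. Next,
$$
4(2-u_i)\equiv(2-u_i)^2+2(1-\|x\|^2)+2(1-\|a_i\|^2)+\|x+a_i\|^2\succeq0.
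$$
Multiplying $0\preceq u_i\preceq2$ by $w_{ij}$ and summing over $i$ gives the bounds on $z_j$.

(b) Write $u=u_i$ and $t=\ip{e}{x-a_i}$. Then $u^2-t^2$ is equivalent to an s.o.s., and so are
$$
2u(u-t)=(u-t)^2+(u^2-t^2),\qquad 4u^2-(u-t)^2=(u+t)^2+2(u^2-t^2).
$$
Let $T_m$ be the Chebyshev polynomial of degree $m=\lceil2\eps^{-1/2}\rceil$, and put $\varphi=(1-T_m(1-u))/(m^2u)$. This polynomial in $u$ equals $1$ at $u=0$, and on $[0,2]$ it satisfies $0\le\varphi\le1$ and $u\varphi\le\eps/2$. By (R3) the polynomial $(1-\varphi)/u$ is $\succeq0$. Multiplying it by $u(u-t)$ gives $(1-\varphi)\cdot(u-t)\succeq0$. Therefore
$$
u-t\ \succeq\ \varphi\cdot(u-t)\ \succeq\ -\frac\eps2-\frac{\varphi^2\cdot(u-t)^2}{2\eps}\ \succeq\ -\frac\eps2-\frac{2u^2\varphi^2}{\eps}\ \succeq\ -\eps.\qedhere
$$
\end{proof}

The lower bound uses known facts about the \emph{slices} $\{b\in\{0,1\}^\nu:\sum_ib_i=t\}$. A multilinear polynomial $h$ is \emph{harmonic} if $\sum_i\partial h/\partial b_i=0$. In the next lemma, (a) follows from Blekherman's theorem \cite[Sections 6.1 and 10.1]{FM}, (b) is \cite[Theorem 3.6]{FM}, and (c) follows from \cite[Corollary 3.11 and Lemma 3.12]{FM}.

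\begin{lemma}\label{le:harm}
\textup{(a)} Let $\deg p\le D\le\nu/2$ and $t\in\R$. Then $p=h+(\sum_ib_i-t)p'$ on $\{0,1\}^\nu$, with $h$ harmonic, $\deg h\le D$ and $\deg p'\le D-1$.

\textup{(b)} A harmonic polynomial of degree at most $\min\{t,\nu-t\}$ that vanishes on the slice $t$ is zero.

\textup{(c)} If $\nu$ is even and $h$ is harmonic, the mean of $h^2$ over a slice is largest for the slice $\nu/2$.
\end{lemma}

\section{A relaxation order independent of the dimension}\label{s:log}

We round a feasible functional to a point of $\B$. The first step makes all linear functions of
$$
X:=(1,x,\|x\|^2)\in\R^{d+2}
$$
concentrate, at a small cost in the objective.

\begin{lemma}\label{le:rew}
Let $m\ge12$ be an integer, $0<\eps\le1$, and let $L$ be feasible of order $r\ge Cm/\eps$. There is a feasible functional $L'(p)=L(q^2p)$ of order $\lfloor r/2\rfloor$, with $\deg q\le r/2$, such that $L'(F)\le L(F)+\eps$ and, for $Y=L'(X)$ and $K=4000$,
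\begin{equation}\label{eq:subg}
L'\big(\ip{a}{X-Y}^{2l}\big)\le\big(Kl\|a\|^2/m\big)^l\qquad(a\in\R^{d+2},\ 1\le l\le m).
\end{equation}
\end{lemma}

\begin{proof}
We have $3-\|X\|^2=(1-\|x\|^2)(2+\|x\|^2)\succeq0$. Hence $\ip vX^{2l}\preceq3^l$ for every unit vector $v$. Put $G=3-F$, so that $1\preceq G\preceq5$, and let $M=\lceil3m/\eps\rceil$. Choose a unit vector $v$ that maximizes $L(G^{2M}\ip vX^{2m})$, and call the maximum $\mu$. Comparison with $e_0=(1,0,\ldots,0)$ and (R4) give $\mu\ge L(G)^{2M}\ge1$. Set
$$
V=\ip vX,\qquad L'(p)=\mu^{-1}L(G^{2M}V^{2m}p).
$$

The sequence $\alpha_l=L(V^{2m}G^l)$ is log-convex, with $\alpha_0\le3^m$ and $\alpha_{2M}=\mu$. Thus
$$
L'(G)=\frac{\alpha_{2M+1}}{\alpha_{2M}}\ge\Big(\frac{\alpha_{2M}}{\alpha_0}\Big)^{1/(2M)}\ge3^{-m/(2M)}L(G)\ge L(G)-\frac{5m\log3}{2M}\ge L(G)-\eps,
$$
which is the claim about $F$.

Let $e\perp v$ be a unit vector and put $U=\ip eX$. By the choice of $v$, we have $L(G^{2M}(V\pm tU)^{2m})\le\mu(1+t^2)^m$ for real $t$. When the two signs are averaged, only squares remain in the binomial expansion. Keeping one of them gives
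$$
\binom{2m}{2l}t^{2l}L(G^{2M}V^{2m-2l}U^{2l})\le\mu(1+t^2)^m.
$$
Take $t^2=l/m$. Since $\binom{2m}{2l}\ge(m/l)^{2l}$, $(1+l/m)^m\le3^l$ and $V^{2l}\preceq3^l$, we obtain
\begin{equation}\label{eq:perp}
L'(U^{2l})\le(9l/m)^l.
\end{equation}

Denote by $\perp$ the projection orthogonal to $v$. The case $l=1$ gives $\|Y^\perp\|^2\le9/m\le3/4$. As $1\le\|Y\|^2\le3$, it follows that $|\ip vY|\ge1/2$. Given $a$, let $a'=a-\ip aYe_0$. Then $\ip a{X-Y}=\ip{a'}X$, $\ip{a'}Y=0$ and $\|a'\|\le3\|a\|$. Write $a'=a'^\perp+\beta v$. Orthogonality to $Y$ gives $|\beta|\le6\|a'\|/\sqrt m$. By (R2) and \eqref{eq:perp},
$$
L'(\ip{a'}X^{2l})\le2^{2l-1}\big((9l\|a'\|^2/m)^l+(3\beta^2)^l\big)\le(432\,l\|a'\|^2/m)^l,
$$
and \eqref{eq:subg} follows.
\end{proof}

The second step passes from individual distances to sorted ones. It loses a factor $n$ in the $P$-th power, which is harmless when $P$ is a large multiple of $\log n$.

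\begin{lemma}\label{le:union}
Let $P$ be odd and $S\subseteq\{1,\ldots,n\}$. In degree $O(P)$,
$$
z_k^P\preceq\sum_{i\in S}u_i^P\quad\text{if }|S|=n-k+1,\qquad (2-z_k)^P\preceq\sum_{i\in S}(2-u_i)^P\quad\text{if }|S|=k.
$$
\end{lemma}

\begin{proof}
Let $|S|=n-k+1$ and consider the idempotents $\beta_j=\sum_{i\in S}w_{ij}$. Since $\sum_j\beta_j\equiv|S|$, we have $\sum_{j\le k}\beta_j-1\equiv\sum_{j>k}(1-\beta_j)$, which is equivalent to an s.o.s. By (R1), (R2) and Lemma \ref{le:basic}(a),
$$
z_k^P\preceq\sum_{j\le k}\beta_jz_k^P\preceq\sum_{j\le k}\beta_jz_j^P\preceq\sum_{j=1}^n\beta_jz_j^P\equiv\sum_{i\in S}u_i^P.
$$
The second relation is proved in the same way, with $2-u_i$ for $u_i$ and the positions reversed.
\end{proof}

\begin{theorem}\label{th:log}
For every instance and every $0<\eps\le1$, we have $\rho-\rho_r\le\eps$ whenever $r\ge C\eps^{-6}\log n$.
\end{theorem}

\begin{proof}
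Let $L$ be feasible of order $r$. Let $P$ be the least odd integer with $P\ge\eps^{-1}\log(2n+2)$, and apply Lemma \ref{le:rew} with $m=\lceil5KP\eps^{-4}\rceil$. Put $y=L'(x)$ and $\Gamma=L'((x-y)(x-y)^\top)$. This matrix is positive semidefinite, and by \eqref{eq:subg} its eigenvalues $\gamma_1,\ldots,\gamma_d$ are at most $\eps^4/(5P)$.

The trace of $\Gamma$ need not be small, so we cannot simply round to $y$. Take orthonormal eigenvectors $v_1,\ldots,v_d$ and let $\xi=\sum_j\pm\sqrt{\gamma_j}\,v_j$ with independent uniform signs. Then $\|\xi\|^2=\operatorname{tr}\Gamma$. For $a\in\B$, Hoeffding's inequality gives
$$
\Pr\big(|\ip a\xi|>\eps^2\big)\le2\exp(-5P/2)<1/(n+1).
$$
Since $y\in\B$, we can fix $\xi$ with $|\ip a\xi|\le\eps^2$ for all $a\in\{y,a_1,\ldots,a_n\}$. Replacing $\xi$ by $-\xi$ if necessary, we may assume $\ip y\xi\le0$. The point $x^*=y+\xi$ then lies in $\B$, because $\|x^*\|^2\le\|y\|^2+\operatorname{tr}\Gamma=L'(\|x\|^2)\le1$.

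Put $c_i=f_i(x^*)$ and $\Delta_i=u_i^2-c_i^2$. Since $L'(u_i^2)=\|y-a_i\|^2+\operatorname{tr}\Gamma$, we have
$$
\Delta_i\equiv\ip{(0,-2a_i,1)}{X-Y}-2\ip{y-a_i}{\xi}.
$$
The last term is at most $4\eps^2$ in absolute value. Hence \eqref{eq:subg} and (R2) give $L'(\Delta_i^{2l})\le(64\eps^4)^l$ for $l\le P$. For $\eta_i:=\eps+\eps^{-3}\Delta_i^2$, the binomial theorem now yields
\begin{equation}\label{eq:eta}
L'\big((t+\eta_i)^P\big)\le(t+65\eps)^P\qquad(t\ge0).
\end{equation}
For real $u\ge0$ we have $(u^2-c_i^2)^2\ge(u-c_i)^4$, and so $|u-c_i|\le\eps+\eps^{-3}(u^2-c_i^2)^2$. By (R3), $\pm(u_i-c_i)\preceq\eta_i$.

Fix $k$ and let $t=f_{(k)}(x^*)$. There are $n-k+1$ indices with $c_i\le t$, and each of them satisfies $u_i^P\preceq(t+\eta_i)^P$ by (R2). By (R4), Lemma \ref{le:union} and \eqref{eq:eta},
$$
L'(z_k)\le L'(z_k^P)^{1/P}\le n^{1/P}(t+65\eps)\le(1+2\eps)(t+65\eps)\le t+200\eps.
$$
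In the same way, $k$ indices with $c_i\ge t$ give $2-L'(z_k)\le2-t+200\eps$. All these certificates have degree $O(P)$. We have shown that $|L'(z_k)-f_{(k)}(x^*)|\le200\eps$ for every $k$. Consequently
$$
\rho\le\sum_k\lambda_kf_{(k)}(x^*)\le L'(F)+200\eps\le L(F)+201\eps,
$$
and it remains to rescale $\eps$.
\end{proof}

\subsection{The special case of monotone weights}

For the Weber, center and $k$-centrum problems no reweighting is needed, although the formulation \eqref{eq:eq}--\eqref{eq:ineq} does not display their convexity.

\begin{proposition}\label{pr:convex}
If $\lambda_1\ge\cdots\ge\lambda_n\ge0$ and $0<\eps\le1$, then $\rho-\rho_r\le\eps$ whenever $r\ge C\eps^{-1/2}$.
\end{proposition}

\begin{proof}
Let $L$ be feasible and $y=L(x)\in\B$. Lemma \ref{le:basic}(b) gives $f_i(y)\le L(u_i)+\eps$. For $|S|=k$ and $\beta_j=\sum_{i\in S}w_{ij}$,
$$
\sum_{j\le k}z_j-\sum_{i\in S}u_i\equiv\sum_{j\le k}(1-\beta_j)(z_j-z_k)+\sum_{j>k}\beta_j(z_k-z_j)\succeq0.
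$$
Hence $\sum_{j\le k}f_{(j)}(y)\le\sum_{j\le k}(L(z_j)+\eps)$. Multiply by $\lambda_k-\lambda_{k+1}\ge0$, where $\lambda_{n+1}=0$, and sum over $k$.
\end{proof}

\section{A relaxation order independent of the number of demand points}\label{s:dim}

We now avoid Lemma \ref{le:union}. In fixed dimension, a functional of bounded order splits exactly according to which points are the $l$ farthest.

Fix $y\in\B$ and $0<\eps\le1$, and put $\eta=2\eps+\|x-y\|^2/\eps$. We claim that, in degree $O(\eps^{-1/2})$,
\begin{equation}\label{eq:lip}
\pm(u_i-f_i(y))\preceq\eta\qquad(i=1,\ldots,n).
\end{equation}
Write $y-a_i=te$ with $t=f_i(y)$ and $\|e\|=1$. Lemma \ref{le:basic}(b) gives $u_i\succeq t+\ip e{x-y}-\eps$, and the lower bound follows by expanding $\|x-y+\eps e\|^2\succeq0$. The upper bound follows from $2(t+\eps)u_i\preceq u_i^2+(t+\eps)^2$ and
$$
(t+\eps)\big(t+\|x-y\|^2/\eps\big)-u_i^2\equiv(t/\eps)\|x-y-\eps e\|^2.
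$$

For a fixed $l\in\{0,\ldots,n\}$, consider the idempotents $b_i=\sum_{j\le l}w_{ij}$. They satisfy $\sum_ib_i\equiv l$ and, by Lemma \ref{le:basic}(a),
\begin{equation}\label{eq:thr}
b_i(u_i-z_l)\succeq0\quad(l\ge1),\qquad(1-b_i)(z_{l+1}-u_i)\succeq0\quad(l<n).
\end{equation}
A \emph{pattern} on an index set $I$ is a product $E=\prod_{i\in I'}b_i\prod_{i\in I\setminus I'}(1-b_i)$ with $I'\subseteq I$.

\begin{lemma}\label{le:split}
Let $\mathcal L$ have order $r\ge C(\kappa+\eps^{-1/2})$, where $\kappa\ge1$ is an integer. Suppose that every set of $\kappa+1$ indices has a pattern $E$ with $\mathcal L(E^2)=0$; this is automatic for $l\in\{0,n\}$. Then
$$
\mathcal L\big(f_{(l)}(y)+\eta-z_l\big)\ge0\quad(l\ge1),\qquad \mathcal L\big(z_{l+1}+\eta-f_{(l+1)}(y)\big)\ge0\quad(l<n).
$$
\end{lemma}

\begin{proof}
Let $\mathcal N=\{p:\deg p\le r,\ \mathcal L(p^2)=0\}$. By the Cauchy--Schwarz inequality, $\mathcal L(pq)=0$ for $p\in\mathcal N$ and $\deg q\le r$. So $\mathcal N$ is a linear space, and $pq\in\mathcal N$ whenever $p\in\mathcal N$ and $\deg p+2\deg q\le r$. This covers all the products below.

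Let $\mathcal V$ be the space of multilinear polynomials in $b_1,\ldots,b_n$ of degree at most $\kappa$, taken modulo $\mathcal N$. A pattern on $I$ equals $\pm\prod_{i\in I}b_i$ plus terms of lower degree. By hypothesis, every multilinear monomial of degree $\kappa+1$ is thus congruent to an element of $\mathcal V$. Also $b_i^2-b_i\in\mathcal N$. Therefore multiplication by $b_1,\ldots,b_n$ defines commuting idempotent operators on $\mathcal V$.

Decompose $1$ along their joint eigenspaces. This gives polynomials $e_S$, indexed by $S\subseteq\{1,\ldots,n\}$, such that modulo $\mathcal N$
$$
1=\sum_Se_S,\qquad b_ie_S=e_S\quad(i\in S),\qquad b_ie_S=0\quad(i\notin S).
$$
Since $\sum_ib_i\equiv l$, we may discard all $S$ with $|S|\ne l$. If $i\in S\setminus S'$, then $e_Se_{S'}=b_ie_Se_{S'}=0$ modulo $\mathcal N$. Hence $1-\sum_Se_S^2\in\mathcal N$.

For $l\ge1$, each $S$ contains an index $i$ with $f_i(y)\le f_{(l)}(y)$. By \eqref{eq:lip} and \eqref{eq:thr},
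$$
\mathcal L\big(e_S^2(f_{(l)}(y)+\eta-z_l)\big)\ge\mathcal L\big(e_S^2(u_i-z_l)\big)=\mathcal L\big(e_S^2b_i(u_i-z_l)\big)\ge0.
$$
Summing over $S$ proves the first inequality. For the second, use an index $i\notin S$ with $f_i(y)\ge f_{(l+1)}(y)$.
\end{proof}

Let $\kappa$ now be the largest number of demand points, counted with multiplicity, that are equidistant from some point of $\R^d$. For points in general position, $\kappa\le d+1$.

\begin{theorem}\label{th:dim}
For every instance and every $0<\eps\le1$:
\begin{enumerate}
\item[(a)] $\rho-\rho_r\le\eps$ whenever $r\ge C(\kappa+\eps^{-3}d)$;
\item[(b)] $\rho-\rho_r^+\le\eps$ whenever $r\ge C\eps^{-3}d$.
\end{enumerate}
\end{theorem}

\begin{proof}
Given a feasible $L$, apply Lemma \ref{le:rew} with $m=\lceil Kd\eps^{-2}\rceil$ and put $y=L'(x)\in\B$. Then $L'(\|x-y\|^2)\le\eps^2$, so $L'(\eta)\le3\eps$. As in Theorem \ref{th:log}, it suffices to show that
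\begin{equation}\label{eq:goal}
|L'(z_k)-f_{(k)}(y)|=O(\eps)\qquad(k=1,\ldots,n).
\end{equation}

(a) This follows from Lemma \ref{le:split} for $\mathcal L=L'$ and $l\in\{k-1,k\}$, once its hypothesis is verified. Let $0<l<n$, $z=z_l$ and $|I|=\kappa+1$. By the definition of $\kappa$, the linear system $\|a_i\|^2-2\ip{a_i}x+s=0$ $(i\in I)$ has no solution $(x,s)$. So there are real numbers $\gamma_i$ with $\sum\gamma_i=0$, $\sum\gamma_ia_i=0$ and $\sum\gamma_i\|a_i\|^2=-1$. They satisfy
\begin{equation}\label{eq:farkas}
\sum_{i\in I}\gamma_i(u_i^2-z^2)\equiv-1.
\end{equation}
Let $E$ be the pattern with $I'=\{i:\gamma_i>0\}$. Put $(p,q)=(u_i,z)$ for $i\in I'$ and $(p,q)=(z,u_i)$ for $i\in I\setminus I'$. In both cases $p,q\succeq0$, and $E(p-q)\succeq0$ by \eqref{eq:thr}. We are not allowed to multiply $p-q$ by $p+q$. However, the identities
$$
q(p^2-q^2)=q(p-q)^2+2q^2(p-q),\qquad p(p^2-q^2)=q(p^2-q^2)+(p+q)(p-q)^2
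$$
show that $Ez(p^2-q^2)\succeq0$. Thus $Ez\gamma_i(u_i^2-z^2)\succeq0$ for all $i\in I$. By \eqref{eq:farkas} we get $Ez\preceq0$, so $Ez\equiv0$. For $i\in I\setminus I'$ it follows that $0\preceq Eu_i\preceq Ez\equiv0$. Multiplying \eqref{eq:farkas} by $E$ now gives $-E\equiv\sum_{i\in I'}\gamma_iEu_i^2\succeq0$. Hence $E\equiv0$ in degree $O(\kappa)$, and $L'(E^2)=0$.

(b) Here $L$ and $L'$ are nonnegative on the cones $\Q^+$, so two certificates may be multiplied under $L'$. Put $z_0=3$, $z_{n+1}=-1$ and $h_l=z_l-z_{l+1}\succeq0$ for $0\le l\le n$.

Let $0<l<n$ and $|I|=d+2$. There is $\gamma\ne0$ with $\sum\gamma_i=0$ and $\sum\gamma_ia_i=0$. Normalize it so that $\sum\gamma_i\|a_i\|^2\le0$ and its positive entries add up to $1$. Define $E$ as in (a). Multiplying the relations \eqref{eq:thr} by $u_i+z_l$ and $z_{l+1}+u_i$ respectively, we find
$$
0\ge L'\Big(E\sum_{i\in I}\gamma_iu_i^2\Big)\ge L'\big(E(z_l^2-z_{l+1}^2)\big)\ge L'\big((Eh_l)^2\big).
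$$
Let $\sigma$ be a square of degree $O(1/\eps)$. The functional $\mathcal L(p)=L'(h_l\sigma p)$ has order $\lfloor r/4\rfloor$, and $\mathcal L(E^2)=L'(Eh_l\cdot E\sigma)=0$. So Lemma \ref{le:split} applies to it, with $d+1$ in place of $\kappa$, for every $0\le l\le n$. With $t=f_{(k)}(y)$ we obtain
\begin{equation}\label{eq:layers}
L'\big(h_l\sigma(t+\eta-z_l)\big)\ge0\quad(l\ge k),\qquad L'\big(h_l\sigma(z_{l+1}+\eta-t)\big)\ge0\quad(l<k).
\end{equation}

It remains to remove the factors $h_l$, which we do by telescoping. Let $P=2\lceil1/\eps\rceil$ and $\psi(v)=\frac{P+1}3(1-v/3)^P$, a square. For $l\ge k$, the polynomial
$$
\int_{z_{l+1}}^{z_l}\psi(z_k-s)(t+\eta-s)\,ds=\int_0^1h_l\,\psi(z_k-z_l+\theta h_l)\,(t+\eta-z_l+\theta h_l)\,d\theta
$$
has a nonnegative value under $L'$, by \eqref{eq:layers}. The sum of these polynomials over $l=k,\ldots,n$ is
$$
\int_0^{z_k+1}\psi(v)(t+\eta-z_k+v)\,dv=(1-\omega)(t+\eta-z_k)+\int_0^{z_k+1}v\psi(v)\,dv,
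$$
where $\omega=((2-z_k)/3)^{P+1}$. By (R1) and (R3) we have $\omega(t+\eta)\succeq0$ and $\omega z_k\preceq2(2/3)^{P+1}$, and the last integral is $\preceq3/(P+2)$. Therefore $L'(z_k)\le t+O(\eps)$.

In the same way, the second half of \eqref{eq:layers} shows that $L'$ is nonnegative on $\int_{z_k}^{3}\psi(s-z_k)(s+\eta-t)\,ds$. This is the previous expression with $2-z_k$ and $2-t$ in place of $z_k$ and $t$. So $L'(z_k)\ge t-O(\eps)$, and \eqref{eq:goal} holds.
\end{proof}

In particular, for planar instances with distinct points, no four of them on a circle, the order required by the original hierarchy depends only on the accuracy.

\section{A lower bound for the median distance problem}\label{s:lower}

\begin{theorem}\label{th:lower}
For every $r\ge2$ there is an instance with $d=32r+2$, an even number $n\le r^{Cr}$ of points, and objective $f_{(n/2)}$, such that
$$
\rho\ge\frac12\qquad\text{and}\qquad\rho_r\le\rho_r^+\le\frac1{10r}.
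$$
\end{theorem}

Put $N=16r$, $H=N^{12N}$, $\tau=1/N$ and $R=1+\tau$. Let $s^0\in\{0,1\}^{2N}$ consist of $N$ ones followed by $N$ zeros. Place $H$ demand points at each of the $2N$ sites
$$
\tfrac12\,(2s^0_\alpha-1,\ \tau e_\alpha,\ 0)\in\R\times\R^{2N}\times\R\qquad(\alpha=1,\ldots,2N),
$$
where the $e_\alpha$ are the standard unit vectors. Let $\alpha(i)$ be the site of $a_i$. We have $n=2NH$, and we set $k=n/2$.

The points form two small clusters of $k$ points each, at distance at least $1$ from each other. The ball of radius $f_{(k)}(x)$ about $x$ contains at least $k+1$ points, so it meets both clusters. Hence $\rho\ge1/2$. We shall construct a functional under which a tiny ball around the first cluster appears to contain $k+1$ points, that is, $N+1/H$ sites.

\subsection{Selecting a fractional number of sites}

Let $\Theta=\{jN^{-4}:j=1,\ldots,N\}$ and $\Omega=\{0,1\}^{2N}\times(\Theta\cup\{1\})$, with coordinates $(s,\theta)$. Let $\Omega_0$ consist of the point $(s^0,1)$ and of all $(s,\theta)$ with $\sum_\alpha s_\alpha=N$ and $\theta\in\Theta$.

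\begin{lemma}\label{le:knap}
There is a linear functional $\Lambda$ on the functions on $\Omega$, with $\Lambda(1)=1$ and $\Lambda(\theta)\ge1-\tau$, such that for polynomials $p,q,g$ in $(s,\theta)$:
\begin{enumerate}
\item[(a)] $\Lambda\big((\sum_\alpha s_\alpha-N-1/H)\,p\big)=0$ if $\deg_sp<N$;
\item[(b)] $\Lambda(gq^2)\ge0$ if $g\ge N^{-N}$ on $\Omega_0$, $|g|\le N^N$ on $\Omega$, $\deg_sg+2\deg_sq\le N$ and $\deg_\theta q<N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mu_0$ give mass $1-\tau$ to $(s^0,1)$ and spread mass $\tau$ uniformly over the rest of $\Omega_0$. For $t=1,\ldots,N$, obtain $\mu_t$ from $\mu_0$ by changing a uniformly random set of $t$ zeros of $s$ into ones. A given set of $j$ zeros is entirely changed with probability $\binom tj/\binom Nj$. So $\int p\,d\mu_t$ is a polynomial in $t$ of degree at most $\deg_sp$.

Let $\ell_0,\ldots,\ell_N$ be the Lagrange basis for the nodes $0,\ldots,N$, and define
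$$
\Lambda(p)=\sum_{t=0}^N\ell_t(1/H)\int p\,d\mu_t.
$$
Then $\Lambda(1)=1$ and $\Lambda(\theta)=\int\theta\,d\mu_0\ge1-\tau$. In (a) we interpolate $(t-1/H)\int p\,d\mu_t$, a polynomial of degree at most $N$ that vanishes at $1/H$. This proves (a).

For $t\ge1$ we have $|\ell_t(1/H)|\le\binom Nt/H$. Hence, for every function $p$,
\begin{equation}\label{eq:tv}
\Big|\Lambda(p)-\int p\,d\mu_0\Big|\le\frac{2^{N+1}}H\max_\Omega|p|.
\end{equation}
To prove (b), apply Lemma \ref{le:harm}(a) with $t=N+1/H$ to the coefficient of each power of $\theta$ in $q$. By (a), we may replace $q$ by the resulting polynomial, which is harmonic in $s$, without changing $\Lambda(gq^2)$. Let $W$ be the largest, over $\theta\in\Theta$, of the means of $q(\cdot,\theta)^2$ on the slice $N$. Then
$$
\int gq^2\,d\mu_0\ge N^{-N}\cdot\frac\tau N\,W=N^{-N-2}W.
$$
Lemma \ref{le:harm}(c) gives $q^2\le4^NW$ on $\{0,1\}^{2N}\times\Theta$. Lagrange interpolation at the nodes $\Theta$ gives $|q(s,1)|\le N^{4N}\max_{\theta\in\Theta}|q(s,\theta)|$. So for $p=gq^2$ the right-hand side of \eqref{eq:tv} is at most
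$$
2^{N+1}N^{-12N}\cdot N^N\cdot4^NN^{8N}W=2\cdot8^NN^{-3N}W\le N^{-N-2}W.\qedhere
$$
\end{proof}

\subsection{From selections to permutations}

Let $J=\{k,\ldots,n\}$ and let $\mathcal S$ be the slice $k+1$ of $\{0,1\}^n$. For $b\in\mathcal S$, denote by $\mathbb E_b$ the average over the permutation matrices $w$ that assign the points $\{i:b_i=1\}$ to the positions $J$.

\begin{lemma}\label{le:avg}
There is a linear map $\mathcal A:\R[w]\to\R[b]$ that does not increase degrees and satisfies $(\mathcal Ap)(b)=\mathbb E_b\,p$ on $\mathcal S$. Moreover, for $\deg q\le r$ we have $\mathbb E_b\,q^2=\sum_MV_M(b)^2$ on $\mathcal S$, where the polynomials $V_M$ have degree at most $2r$ and depend linearly on $q$.
\end{lemma}

\begin{proof}
On permutation matrices, each monomial equals $0$ or $w^M=\prod_{(i,j)\in M}w_{ij}$, for a partial matching $M$ whose size is at most the degree of the monomial. Put
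$$
\pi_M(b)=\prod_{(i,j)\in M,\ j\in J}b_i\prod_{(i,j)\in M,\ j\notin J}(1-b_i).
$$
Say that $M$ is \emph{compatible} with $b\in\mathcal S$ if $\pi_M(b)=1$. If it is not, then $\mathbb E_bw^M=0$. If it is, then by symmetry $\mathbb E_bw^M$ is a constant $c_M$ independent of $b$. So we may take $\mathcal Aw^M=c_M\pi_M$.

Consider the Gram matrix $\Gamma_b=(\mathbb E_bw^Mw^{M'})$, indexed by the matchings of size at most $r$ that are compatible with $b$. Suppose that $M$ and $M'$ are compatible with both $b$ and $b'$. Then $b$ and $b'$ agree on the points used by $M$ or $M'$, so some relabeling of the points fixes all of these and carries $b$ to $b'$. It carries $\Gamma_b$ to $\Gamma_{b'}$, and hence the positive semidefinite square root $\Gamma_b^{1/2}$ to $\Gamma_{b'}^{1/2}$. The $(M,M')$ entry of $\Gamma_b^{1/2}$ is therefore a number $\gamma_{MM'}$ independent of $b$. Put $\gamma_{MM'}=0$ if no $b$ is compatible with both. For $q=\sum_Mq_Mw^M$, the polynomials $V_M=\pi_M\sum_{M'}\gamma_{MM'}\pi_{M'}q_{M'}$ have the required properties.
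\end{proof}

\subsection{The feasible functional}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Introduce one more variable $\chi$. For a polynomial $p(x,u,w)$, let $p^*$ be the result of substituting
$$
x=\tfrac12\Big(\theta,\ \frac{2\theta}\tau(s-s^0),\ \chi\Big),\qquad u_i=\tfrac12\Big(R-(2b_i-1)\frac\theta R\Big).
$$
Put $\Pi=2\tau+\theta^2/R^2-\theta^2-4\theta^2\|s-s^0\|^2/\tau^2$. We have $4\ip{x^*}{a_i}=(2s_{\alpha(i)}-1)\theta$ and $4\|a_i\|^2=1+\tau^2$. So, when $b_i=s_{\alpha(i)}\in\{0,1\}$,
\begin{equation}\label{eq:dist}
4\big(u_i^2-\|x-a_i\|^2\big)^*=\Pi-\chi^2,\qquad 4\|x^*\|^2=2\tau+\theta^2/R^2+\chi^2-\Pi.
\end{equation}
Note that $\Pi\ge\tau^2$ on $\Omega_0$. Indeed, $\frac32\tau\le R-1/R\le2\tau$, so $\Pi(s^0,1)=(R-1/R)^2-\tau^2\ge\tau^2$. For $\theta\in\Theta$ we have $\theta\le N^{-3}$, so $\Pi\ge2\tau-N^{-6}-8N^{-3}\ge\tau$.

Define a functional $\Lambda'$ on polynomials in $(b,s,\theta,\chi)$ as follows: set $b_i=s_{\alpha(i)}$, delete the odd powers of $\chi$, replace $\chi^2$ by $\Pi$, and apply $\Lambda$. Call the total degree in $(b,s,\chi)$ the \emph{weight}. These operations do not increase it. We claim that
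\begin{equation}\label{eq:van}
\Lambda'(p)=0\quad\text{if $p$ has weight at most $N$ and vanishes whenever $b\in\mathcal S$.}
\end{equation}
To see this, apply Lemma \ref{le:harm}(a) and (b) to the coefficient of each monomial in $(s,\theta,\chi)$. For $b\in\{0,1\}^n$ we get $p=(\sum_ib_i-k-1)p'$, with $p'$ of weight less than $N$. The first factor becomes $H(\sum_\alpha s_\alpha-N-1/H)$, and Lemma \ref{le:knap}(a) applies.

Let $\mathcal A$ act on the variables $w$, treating the others as coefficients, and define
$$
L(p)=\Lambda'(\mathcal Ap^*)\qquad(\deg p\le2r).
$$
Then $L(1)=1$. We check that $L$ is nonnegative on $\Q^+_{2r}$. All the polynomials to which we apply $\Lambda'$ have weight at most $6r+4\le N$.

\emph{Equations.} If $p$ is a multiple of an assignment equation, then $\mathcal Ap^*$ vanishes for $b\in\mathcal S$, and $L(p)=0$ by \eqref{eq:van}. A distance equation does not involve $w$, so it factors out of $\mathcal A$. Its multiples are annihilated by \eqref{eq:dist}, because $\Lambda'$ vanishes on multiples of $\Pi-\chi^2$.

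\emph{Inequalities.} For the permutations averaged by $\mathbb E_b$,
\begin{equation}\label{eq:levels}
z_j^*=\tfrac12(R+\theta/R)\quad(j<k),\qquad z_j^*=\tfrac12(R-\theta/R)\quad(j\ge k).
\end{equation}
By \eqref{eq:van} we may thus replace each ordering constraint by $0$ or by $\theta/R$. Let $g$ be $1$, a constraint in \eqref{eq:ineq}, or a product of two such constraints. After the replacement, $g^*$ does not involve $w$. Under $\Lambda'$ it acts as a function $\bar g$ on $\Omega$, which is $0$ or a product of at most two of
$$
\theta/R,\qquad\tfrac12\big(R-(2s_\alpha-1)\theta/R\big),\qquad1-\tfrac14(2\tau+\theta^2/R^2).
$$
These functions and $\Pi$ are at least $N^{-5}$ on $\Omega_0$, and at most $N^5$ in absolute value on $\Omega$. So, unless $\bar g=0$, both $\bar g$ and $\bar g\Pi$ satisfy the bounds required in Lemma \ref{le:knap}(b). Their degrees in $s$ are at most $4$.

Let $\deg(gq^2)\le2r$. By Lemma \ref{le:avg} and \eqref{eq:van}, $L(gq^2)=\sum_M\Lambda'(\bar gV_M^2)$, where each $V_M$ has weight at most $3r$ and degree at most $r$ in $(\theta,\chi)$. After setting $b_i=s_{\alpha(i)}$ and $\chi^2=\Pi$, write $V_M=V_M'+\chi V_M''$. The polynomials $V_M'$ and $V_M''$ have degree at most $3r$ in $s$ and at most $r$ in $\theta$. By Lemma \ref{le:knap}(b),
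$$
L(gq^2)=\sum_M\Big(\Lambda\big(\bar g\,(V_M')^2\big)+\Lambda\big(\bar g\,\Pi\,(V_M'')^2\big)\Big)\ge0.
$$

\emph{Value.} By \eqref{eq:van} and \eqref{eq:levels},
$$
\rho_r^+\le L(z_k)=\tfrac12\big(R-\Lambda(\theta)/R\big)\le\tfrac12(R-1/R+\tau)\le\tfrac32\tau\le\frac1{10r}.\qedhere
$$
\end{proof}

\begin{remark}
If the dimension is not restricted, repeated points are not needed. Append to $a_i$ the vector $\tau e_i/4\in\R^n$, let $x$ vanish in the new coordinates, and replace $\Pi$ by $\Pi-\tau^2/4$. The demand points become affinely independent, and the same proof applies.
\end{remark}

Let $r(n,d,\eps)$ be the least order $r\ge1$ such that $\rho-\rho_r\le\eps$ for all instances with at most $n$ points in $\R^d$. Define $r^+(n,d,\eps)$ likewise from $\rho_r^+$. The instance of Theorem \ref{th:lower} can be padded with zero coordinates, so our results combine as follows.

\begin{corollary}
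For $n\ge3$, $d\ge1$ and $0<\eps\le1/4$,
$$
c\min\Big\{d,\frac{\log n}{\log\log n}\Big\}\le r^+(n,d,\eps)\le r(n,d,\eps)\le C\eps^{-6}\log n,\qquad r^+(n,d,\eps)\le C\eps^{-3}d.
$$
In particular, for fixed $\eps$, we have $\sup_dr(n,d,\eps)=(\log n)^{1+o(1)}$, and $\sup_nr^+(n,d,\eps)$ is of exact order $d$.
\end{corollary}

\section{Conclusions}\label{s:con}

For Euclidean ordered median problems, a fixed order of the hierarchy of \cite{BEP} gives a fixed accuracy when the weights are non-increasing and nonnegative, or when the dimension is fixed and the points are in general position. Over all instances it does not. The order must grow almost like $\log n$, and $\log n$ is always enough. At fixed accuracy, relaxations of size $(n+d)^{O(\log n)}$ therefore suffice, and those of polynomial size do not.

Three points remain open. We have not closed the factor $\log\log n$ between the two bounds. We do not know whether Theorem \ref{th:dim}(a) holds without the term $\kappa$, that is, whether ties alone can force the order of the original hierarchy to grow in fixed dimension. We have also made no attempt to optimize the powers of $\eps$. Finally, our results concern the general dense formulation with Euclidean distances. It would be interesting to obtain analogues for other $\ell_p$-norms and for the sparse special formulations used in the experiments of \cite{BEP}.

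\end{document}
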